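# Linear Programs for Coalition Structure Generation over Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors in the exponent, the worst-case size of exact linear programs for *coalition structure generation* over sparse graphs, graphs of given treewidth, and graphs with small separators. The programs considered are extended formulations: their constraints may depend on the graph, while the valuation enters only through the objective. The lower bounds use no complexity assumption and hold for edge sum valuations. Our main result is an explicit family of $n$-node graphs of maximum degree three over which every such program has $2^{\Omega(n)}$ inequalities. To our knowledge, this gives the first explicit 0/1 polytopes in $\mathbb{R}^D$ with extension complexity $2^{\Omega(D)}$, improving the bound $2^{\Omega(D/\log D)}$ of Göös, Jain and Watson. We also show that treewidth $w$ can force size $2^{\Omega(w\log w)}$, and that for every $0<c<1$ some subgraph-closed class with $O(n^c)$ separators forces size $2^{\Omega(n^c\log n)}$. For $c=1/2$, graphs with at most one crossing per edge suffice. These three bounds match the three algorithms of Voice, Polukarov and Jennings.

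## 1. Introduction

*Coalition structure generation* (CSG) asks for a partition of a set of agents into coalitions of greatest total value. Voice, Polukarov and Jennings (2012) studied the case where the agents are the nodes of a graph and non-adjacent agents do not affect each other's marginal contributions. They gave three exact algorithms. The first takes time $2^{O(n)}$ on graphs with $n$ nodes and $O(n)$ edges. The second takes time $2^{O(w\log w)}n$ given a tree decomposition of width $w$. The third takes time $2^{O(n^c\log n)}$ when separators of size $O(n^c)$ can be found efficiently in all subgraphs.

How much more can the graph give us? Voice et al. approached this question by a reduction from 3-SAT to the planar case, which left a logarithmic gap in the exponent. Evidence of this kind also depends on how hard 3-SAT is. Indeed, recent work uses reductions in the opposite direction, turning subexponential 3-SAT algorithms into clustering algorithms (Firbas & Sorge, 2026; Kundu, Panolan, Saurabh, Xue, & Zehavi, 2026). It is therefore desirable to have unconditional limits for a broad family of methods.

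Linear programming is such a family. All three of the bounds above are attained by linear programs, and a program with auxiliary variables need not resemble an enumeration or a recursion over separators. Proving that $2^{\Omega(n)}$ inequalities are needed over sparse graphs, however, runs into a general obstacle in polyhedral combinatorics. Some 0/1 polytopes in $\mathbb{R}^D$ need $2^{\Omega(D)}$ inequalities, by a counting argument (Rothvoss, 2013). The best bound we know of for an explicit family is $2^{\Omega(D/\log D)}$ (Göös, Jain, & Watson, 2018).

In this paper we remove this logarithm, and then show that each of the three CSG bounds is optimal among exact linear programs, up to a constant factor in the exponent. Section 2 gives the model and states the results. Section 3 proves the matrix lower bound on which they rest. Sections 4, 5 and 6 apply it to sparse graphs, tree decompositions and separator theorems. Section 7 discusses related work and the sources of our techniques, and Section 8 concludes.

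## 2. Linear Programs for Coalition Structures

In this section, we fix notation, define the programs under study and list our results.

### 2.1 Definitions and Notation

Graphs are finite and simple, and minors and treewidth have their usual meanings. For a set $U$ of nodes, $\delta(U)$ is the set of edges with exactly one end in $U$. The graph $H[t]$ is obtained from $H$ by replacing each node with a clique of $t$ nodes and each edge with a complete bipartite graph. A graph is *1-planar* if it can be drawn in the plane with at most one crossing on each edge. A class satisfies an *$f(n)$-separator theorem* if each $n$-node member can be split, by deleting at most $f(n)$ nodes, into two sets of at most $2n/3$ nodes with no edge between them.

An *extended formulation* of a polytope $Q$ is a system of linear equations and inequalities whose solution set projects onto $Q$. Its *size* is the number of inequalities. The least possible size is the *extension complexity* $\operatorname{xc}(Q)$, which does not increase on passing to a face or a linear image. The *non-negative rank* $\operatorname{rk}_+(M)$ is the least number of non-negative rank-one matrices that sum to $M$. We use the following form of the theorem of Yannakakis (1991). If $\varphi_i$ are affine functions that are non-negative on $Q$, and $p_k$ are points of $Q$, then

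$$\operatorname{rk}_+\big((\varphi_i(p_k))_{i,k}\big)\le \operatorname{xc}(Q)+1. \tag{1}$$

### 2.2 Model

Let $G=(N,E)$. A *coalition structure* $\mathcal C$ is a partition of $N$, and its value under a valuation $v$ is $\sum_{C\in\mathcal C}v(C)$. An *edge sum* valuation assigns a real weight $v_e$ to each edge and lets $v(C)$ be the total weight of the edges inside $C$. These valuations are a special case of those that Voice et al. call *independent of disconnected members* (IDM).

**Definition 1** *For a coalition structure $\mathcal C$, let $\chi^{\mathcal C}\in\{0,1\}^E$ indicate the edges whose ends share a coalition. The* coalition structure polytope *$P(G)$ is the convex hull of the vectors $\chi^{\mathcal C}$.*

Edge sum CSG is the problem of maximising $\sum_e v_e\xi_e$ over $\xi\in P(G)$. Thus $\operatorname{xc}(P(G))$ is the size of the smallest linear program with this objective that is exact for all weights. Its constraints may depend on $G$ in any way, and need not be efficiently computable.

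The next two lemmas are routine and are proved in the appendix.

**Lemma 1** *If $G'$ is a minor of $G$, then $\operatorname{xc}(P(G'))\le \operatorname{xc}(P(G))$.*

**Lemma 2** *If $G=(N,E)$ has $n$ nodes and treewidth $w$, then $\operatorname{xc}(P(G))\le\min\{2^{|E|},\,n(w+1)^{w+1}\}$.*

A subgraph-closed class with an $O(n^c)$-separator theorem has treewidth $O(n^c)$ (Bodlaender, 1998). Hence Lemma 2 reproduces all three bounds of Voice et al. as sizes of linear programs.

### 2.3 Our Main Results

Our principal result concerns sparse graphs.

**Theorem 1** *There is $\varepsilon>0$ such that, for every sufficiently large $n$, one can construct in time polynomial in $n$ a connected $n$-node graph $G$ of maximum degree three with $\operatorname{xc}(P(G))\ge 2^{\varepsilon n}$.*

**Corollary 1** *There are explicit 0/1 polytopes in $\mathbb R^D$ with extension complexity $2^{\Omega(D)}$. They can be chosen to be independent set polytopes of bounded-degree graphs on $D$ nodes.*

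Next, treewidth is an obstacle in every bounded-degree network, once each site hosts a sufficiently large constant number of agents. In the worst case, the factor $\log w$ in the exponent is needed as well.

**Theorem 2**

*(a) For every $\Delta$ there is $t$ such that every graph $H$ of maximum degree at most $\Delta$ and treewidth $w$ satisfies $\operatorname{xc}(P(H[t]))\ge \exp((w-6)/320)-1$.*

*(b) For every sufficiently large $w$ there is a graph $G$ with at most $w^2$ nodes and treewidth at most $w$ such that $\operatorname{xc}(P(G))\ge 2^{\Omega(w\log w)}$.*

Finally, the logarithm cannot be removed on the strength of a separator theorem alone.

**Theorem 3** *For every fixed $0<c<1$, there is a subgraph-closed class that satisfies a $5n^c$-separator theorem and contains, for infinitely many $n$, an $n$-node graph $G$ with $\operatorname{xc}(P(G))\ge 2^{\Omega(n^c\log n)}$.*

**Corollary 2** *The maximum of $\operatorname{xc}(P(G))$ over 1-planar graphs with $n$ nodes is $2^{\Theta(\sqrt n\log n)}$.*

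These results concern exact linear programs. They do not bound the running time of arbitrary algorithms, or the size of semidefinite or approximate formulations.

## 3. Parity Matrices

In this section, we bound the non-negative rank of a matrix attached to an auxiliary graph $H=(V,E_H)$. We identify subsets of $V$ with vectors over $\mathbb F_2$, so $+$ denotes symmetric difference. A set is *odd* or *even* according to its size. An edge is a two-element subset of $V$. For $f\in\mathbb F_2^{E_H}$, we put $\partial f=\sum_e f_e\,e$, which is always an even set. The product $xy$ of two vectors is taken coordinatewise.

**Definition 2** *The* parity matrix *$M_H$ has a row $(x,a)$ for each $x\in\mathbb F_2^{E_H}$ and odd $a\subseteq V$, and a column $(y,b)$ for each $y\in\mathbb F_2^{E_H}$ and even $b\subseteq V$. Its entries are the integers*

$$M_H\big((x,a),(y,b)\big)=|a+b+\partial(xy)|-1 .$$

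The entries are non-negative, because an odd set is not empty.

**Definition 3** *For $\lambda>0$, a set $X\subseteq V$ is* $\lambda$-linked *if every $U\subseteq V$ satisfies*

$$|\delta(U)|\ge\lambda\,\frac{|X\cap U|\,|X\setminus U|}{|X|}.$$

*The graph $H$ is a* $\lambda$-expander *if $V$ is $\lambda$-linked.*

**Theorem 4** *If $H$ has a $\lambda$-linked set of $k\ge5$ nodes, then $\operatorname{rk}_+(M_H)\ge\exp(\lambda(k-7)/320)$.*

The proof turns a factorisation of $M_H$ into distances between the nodes of $H$. A factorisation with few terms makes the edges short. The distances are combinations of cuts, so expansion then makes typical pairs of nodes close. On the other hand, no five nodes can all be close.

For the rest of the section, fix non-negative functions $A_j,B_j$ with

$$M_H\big((x,a),(y,b)\big)=\sum_{j=1}^r A_j(x,a)B_j(y,b).$$

Let $Z$ be the bipartite graph with four left nodes $(x,s)_L$ and four right nodes $(y,t)_R$, where $x,s,y,t\in\mathbb F_2$, and with an edge whenever $s+t=xy$. This graph is the 8-cycle

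$$(0,0)_L,\ (0,0)_R,\ (1,0)_L,\ (1,1)_R,\ (0,1)_L,\ (0,1)_R,\ (1,1)_L,\ (1,0)_R .$$

Passing to the opposite node of the cycle flips the second bit and changes nothing else.

Independently for each $e\in E_H$, choose a uniform node $d_e$ of $Z$, and then a uniform edge $\omega_e$ of $Z$ incident with $d_e$. Write $(x_e,s_e)_L$ and $(y_e,t_e)_R$ for the ends of $\omega_e$. This defines random vectors with $s+t=xy$. Given $d=(d_e)_e$, one end of each $\omega_e$ is fixed. Hence $(x,s)$ and $(y,t)$ are conditionally independent given $d$. For odd $a$ and even $b$, put

$$\alpha_{j,d}(a)=\mathbb E\,[A_j(x,a+\partial s)\mid d],\qquad \beta_{j,d}(b)=\mathbb E\,[B_j(y,b+\partial t)\mid d].$$

The entry of $M_H$ in row $(x,a+\partial s)$ and column $(y,b+\partial t)$ always equals $|a+b|-1$. By conditional independence, every $d$ therefore satisfies

$$\sum_{j=1}^r\alpha_{j,d}(a)\,\beta_{j,d}(b)=|a+b|-1. \tag{2}$$

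Let $d^e$ be obtained from $d$ by replacing $d_e$ with the opposite node. The effect on the conditional distribution is to flip $s_e$ and $t_e$, so

$$\alpha_{j,d^e}(a)=\alpha_{j,d}(a+e),\qquad \beta_{j,d^e}(b)=\beta_{j,d}(b+e). \tag{3}$$

For a three-element set $T\subseteq V$ and an even set $b$, define the real vector

$$\Gamma_T(b)=\Big(\sqrt{\Pr[d]\;\alpha_{j,d}(b+T)\,\beta_{j,d}(b)}\Big)_{j,d}.$$

By (2), its squared Euclidean norm is 2. For any two-element set $p\subseteq V$, whether or not it is an edge, let

$$\rho_T(p)=\mathbb E_b\,\|\Gamma_T(b)-\Gamma_T(b+p)\|^2,$$

where $b$ is a uniform even set. We prove three lemmas about these quantities.

**Lemma 3** *For every $T$, we have $\sum_{e\in E_H}\rho_T(e)\le128\ln r$.*

**Proof :** Fix an even set $b$ and let $a=b+T$. After drawing $d$ and $\omega$, draw an index $J$, choosing $j$ with probability $\frac12A_j(x,a+\partial s)B_j(y,b+\partial t)$. These probabilities depend only on $\omega$, and they sum to one because $|a+b|-1=2$. The distribution of $J$ given $d$ is $\mu_d(j)=\frac12\alpha_{j,d}(a)\beta_{j,d}(b)$. Write $h(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|$. By (3),

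$$\|\Gamma_T(b)-\Gamma_T(b+e)\|^2=2\,\mathbb E_d\,h(\mu_d,\mu_{d^e})^2. \tag{4}$$

We measure information in nats. The variables $\omega_e$ are independent given $d$, and $J$ takes at most $r$ values, so

$$\sum_e I(J;\omega_e\mid d)\le I(J;\omega\mid d)\le\ln r. \tag{5}$$

Now fix $e$ and condition on all coordinates of $d$ other than $d_e$. For a node $z$ of $Z$, let $\mu_z$ be the distribution of $J$ given $d_e=z$. For an edge $g$ of $Z$, let $\nu_g$ be its distribution given $\omega_e=g$. The latter does not depend on which end of $g$ is $d_e$. Under this conditioning, $I(J;\omega_e\mid d_e)$ is the mean of $\mathrm{KL}(\nu_g\|\mu_z)$ over the 16 incident pairs $(z,g)$. Moreover, $-\ln u\ge1-u$ gives

$$\mathrm{KL}(\nu\|\mu)\ge 2-2\sum_j\sqrt{\nu(j)\mu(j)}=h(\nu,\mu)^2 .$$

The clockwise walk from $z$ to the opposite node $\bar z$ passes through eight incident pairs. By the triangle and Cauchy–Schwarz inequalities, $h(\mu_z,\mu_{\bar z})^2$ is at most eight times the sum of $h^2$ over these pairs. Each incident pair lies on four of the eight walks. Hence

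$$\frac18\sum_z h(\mu_z,\mu_{\bar z})^2\le4\sum_{(z,g)}h(\nu_g,\mu_z)^2\le64\,I(J;\omega_e\mid d_e).$$

Averaging over the other coordinates gives $\mathbb E_d\,h(\mu_d,\mu_{d^e})^2\le64\,I(J;\omega_e\mid d)$. Combine this with (4) and (5), and average over $b$. □

**Lemma 4** *If $X$ is a $\lambda$-linked set of $k$ nodes, then for every $T$,*

$$\sum_{p\subseteq X,\ |p|=2}\rho_T(p)\le\frac k\lambda\sum_{e\in E_H}\rho_T(e).$$

**Proof :** The even sets form a group under $+$. Its characters are the maps $b\mapsto(-1)^{|U\cap b|}$, where $U$ ranges over the subsets of $V$ that avoid one fixed node. Expand $\Gamma_T(b)=\sum_U(-1)^{|U\cap b|}\,\widehat\Gamma(U)$, with vector coefficients. Adding $p$ to $b$ changes the sign of the term for $U$ exactly when $|U\cap p|=1$. By Parseval's identity,

$$\rho_T(p)=\sum_{U:\,|U\cap p|=1}c_U,\qquad\text{where } c_U=4\|\widehat\Gamma(U)\|^2\ge0 .$$

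Consequently,

$$\sum_{p\subseteq X,\ |p|=2}\rho_T(p)=\sum_Uc_U\,|X\cap U|\,|X\setminus U|\le\frac k\lambda\sum_Uc_U\,|\delta(U)|=\frac k\lambda\sum_{e\in E_H}\rho_T(e).\qquad\square$$

This lemma is where the logarithm is saved. In a bounded-degree expander, typical nodes are a logarithmic number of edges apart, and bounding $\rho_T(p)$ along a path would lose that factor.

**Lemma 5** *Every five-element set $S\subseteq V$ satisfies $\sum_{p\subseteq S,\ |p|=2}\rho_{S\setminus p}(p)\ge8$.*

**Proof :** Fix $(j,d)$ and omit these subscripts. For an even set $b$ and a pair $p\subseteq S$, put

$$f(b)=\alpha(b+S)\,\beta(b),\qquad g_p(b)=\sqrt{f(b)f(b+p)} .$$

Suppose that $p,p'\subseteq S$ are disjoint pairs. Then $b+S+p$ and $b+p'$ differ in exactly one node. The right side of (2) is zero for these two sets, so $\alpha(b+S+p)\beta(b+p')=0$. It follows that $g_p(b)$ and $g_{p'}(b)$ are not both positive.

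A pairwise intersecting family of pairs in a five-element set is a star or a triangle. So, for each $b$, at most four pairs $p$ have $g_p(b)>0$.

We also have $g_p(b)=g_p(b+p)\le\frac12(f(b)+f(b+p))$. Since $b$ and $b+p$ have the same distribution,

$$\sum_p\mathbb E_b\,g_p(b)\le\sum_p\mathbb E_b\big[f(b)\,\mathbf 1\{g_p(b)>0\}\big]\le4\,\mathbb E_b\,f(b). \tag{6}$$

Multiply (6) by $\Pr[d]$ and sum over $(j,d)$. By (2), the right side becomes $4(|S|-1)=16$. For the left side, let $T=S\setminus p=S+p$ and regroup the four factors of $g_p(b)$:

$$g_p(b)=\sqrt{\alpha(b+T)\beta(b)}\;\sqrt{\alpha(b+p+T)\beta(b+p)} .$$

The pair $p$ therefore contributes $\mathbb E_b\langle\Gamma_T(b),\Gamma_T(b+p)\rangle=2-\frac12\rho_T(p)$. There are ten pairs, so $20-\frac12\sum_p\rho_{S\setminus p}(p)\le16$. □

**Proof of Theorem 4 :** Let $X$ be the $\lambda$-linked set. Sum Lemma 5 over the five-element subsets of $X$, and then apply Lemmas 4 and 3 to each triple:

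$$8\binom k5\le\sum_{T\subseteq X,\ |T|=3}\ \ \sum_{p\subseteq X\setminus T,\ |p|=2}\rho_T(p)\le\binom k3\frac k\lambda\cdot128\ln r .$$

Thus $\ln r\ge\lambda(k-3)(k-4)/(320k)\ge\lambda(k-7)/320$. □

## 4. Sparse Graphs

We now transfer Theorem 4 to coalition structures. A *constraint network* with $q$ values on a graph $F$ gives each node $u$ a domain $D_u\subseteq\{1,\dots,q\}$, and gives each edge a set of forbidden pairs of values. A *solution* chooses a value from each domain and avoids all forbidden pairs. We encode it by the 0/1 vector $\eta$ with $\eta_{u,i}=1$ exactly when $u$ takes the value $i$. The *solution polytope* is the convex hull of these vectors.

**Lemma 6** *Let $H$ be connected, with maximum degree at most $\Delta$. Partition its nodes into blocks of at most $\ell$ nodes, and let $F$ be the graph in which two blocks are adjacent if an edge of $H$ joins them. There is a constraint network on $F$ with $4^{\Delta\ell}$ values whose solution polytope $Q$ satisfies $\operatorname{xc}(Q)\ge\operatorname{rk}_+(M_H)-1$.*

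**Proof :** A value of a block specifies two bits $(y_e,t_e)$ for each edge $e$ of $H$ with an end in that block. Forbid two values of adjacent blocks if they disagree on a common edge. Solutions then correspond to pairs of vectors $y,t\in\mathbb F_2^{E_H}$.

Fix a row $(x,a)$ of $M_H$. Whether a node lies in $a+\partial t+\partial(xy)$ is determined by the value of its block. Hence $|a+\partial t+\partial(xy)|-1$ is an affine function of $\eta$, and it is non-negative on $Q$. Since $H$ is connected, each even set $b$ equals $\partial t$ for some $t$. Choosing one such $t$ for each $b$ exhibits $M_H$ as a matrix of the form in (1). □

The next construction represents a value by the identity of a coalition. A single edge can then transmit any one of the $q$ values.

**Lemma 7** *Consider a constraint network with $q\ge2$ values and solution polytope $Q$, on a graph $F$ of maximum degree at most $\Delta$, where $\Delta\ge1$. Let $F'$ be any connected graph on the nodes of $F$. There is a graph $G$ with $\operatorname{xc}(P(G))\ge\operatorname{xc}(Q)$ that consists of:*

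- *a clique of at most $4\Delta q^2$ nodes, called a* cell, *for each node of $F$;*
- *a matching of $q+1$ edges between the two corresponding cells, for each edge of $F'$;*
- *one edge, called a* link, *between the two corresponding cells, for each edge of $F$.*

**Proof :** Orient the edges of $F$ arbitrarily. The cell of $u$ contains *palette* nodes $\pi_{u,0},\dots,\pi_{u,q}$. It also contains the following nodes, each with a list of colours:

- a *main* node $o_u$, with list $D_u$;
- for each edge $u'\to u$, a *copy* node $o_{u',u}$, with list $D_{u'}$;
- for each forbidden pair $(i',i)$ of that edge, *guard* nodes $\gamma'$ and $\gamma$, with lists $\{0,i'\}$ and $\{0,i\}$.

The cell has at most $q+2+\Delta(1+2q^2)\le4\Delta q^2$ nodes. For each edge $uu'$ of $F'$, join $\pi_{u,i}$ to $\pi_{u',i}$ for all $i$. For each edge $u'\to u$ of $F$, the link joins $o_{u'}$ to $o_{u',u}$.

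Take the face of $P(G)$ on which $\xi_e=1$ for all edges between cells, and $\xi_e=0$ for all edges within a palette and all edges of the paths $o_{u',u},\gamma',\gamma,o_u$. On this face, a non-palette node $z$ in the cell of $u$ satisfies

$$\sum_{i\text{ in the list of }z}\xi_{\{z,\pi_{u,i}\}}\le1,$$

because the palette nodes lie in different coalitions. Requiring equality for all such $z$ gives a further face.

Since $F'$ is connected, a coalition structure on this face has exactly $q+1$ coalitions. We colour them $0,\dots,q$ according to the palettes. Each node has a colour from its list, and each copy node has the colour of its main node.

If $o_{u',u}$ and $o_u$ have the forbidden colours $i'$ and $i$, both guards must have colour 0, which is excluded. Otherwise, the guards can be placed. For instance, if $o_{u',u}$ does not have colour $i'$, give $\gamma'$ colour $i'$ and $\gamma$ colour 0. The other case is symmetric.

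Thus the possible colourings of the main nodes are exactly the solutions of the network. The map $\eta_{u,i}=\xi_{\{o_u,\pi_{u,i}\}}$ sends the face onto $Q$. □

We need a standard fact about expanders. There is $\lambda_0>0$ such that a cubic $\lambda_0$-expander on any even number $m\ge4$ of nodes can be constructed in polynomial time. This follows, for example, from the explicit spectral expanders of Alon (2021).

**Proof of Theorem 1 :** Let $H$ be such an expander. Apply Lemma 6 with singleton blocks, and Lemma 7 with $F=F'=H$. We obtain a connected graph with $O(m)$ nodes and edges. By Theorem 4, its coalition structure polytope has extension complexity at least $\exp(\lambda_0(m-7)/320)-1$.

Replace each node of degree greater than three by a path, attaching one of its former edges to each node of the path. The new graph has maximum degree three and at most $Cm$ nodes, for an absolute constant $C$. Given $n$, take the largest even $m\le n/C$, and subdivide an edge until there are exactly $n$ nodes. The original graph is a minor of the result, so Lemma 1 completes the proof. □

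**Proof of Corollary 1 :** The polytopes in Theorem 1 have $D\le3n/2$ coordinates, which gives the first statement. For the second, take the constraint network used in that proof. Form a graph on the pairs $(u,i)$ with $i\in D_u$. Join two pairs if they have the same $u$ or if they form a forbidden pair. This graph has bounded degree and $O(m)$ nodes. The solution polytope is the face of its independent set polytope on which all the inequalities $\sum_i\eta_{u,i}\le1$ are tight. □

Theorem 1 also limits mixed-integer programs. A formulation of $P(G)$ with $r$ inequalities and $k$ binary variables writes it as the convex hull of at most $2^k$ polytopes, each of extension complexity at most $r$. Then $\operatorname{xc}(P(G))\le2^k(r+1)$ (Balas, 1998). So, over our graphs, a formulation with $2^{o(n)}$ inequalities needs $\Omega(n)$ binary variables.

## 5. Tree Decompositions

We next prove Theorem 2. Part (a) uses the fact that the linked set in Theorem 4 may be a small part of the graph.

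**Proof of Theorem 2(a) :** We may assume $w\ge7$, since otherwise the bound is not positive. By Lemma 1, we may also assume that $H$ is connected.

A graph of treewidth $w$ has a set $X$ of $w+1$ nodes such that any two subsets of $X$ of equal size are joined by that many disjoint paths (Reed, 1997; Harvey & Wood, 2017). Hence $|\delta(U)|\ge\min\{|X\cap U|,|X\setminus U|\}$ for all $U$, and $X$ is 1-linked.

Apply Lemma 6 with singleton blocks, and Lemma 7 with $F=F'=H$. The resulting graph is a subgraph of $H[t]$ for $t=4\Delta\cdot16^{\Delta}$. Theorem 4 and Lemma 1 give the bound. □

For part (b), we let each link carry the bits of logarithmically many edges of $H$.

**Lemma 8** *Let $m,\ell\ge4$ be even, and let $K=24\cdot4^{12\ell}$. There is a graph $G_{m,\ell}$ with*

$$\operatorname{xc}(P(G_{m,\ell}))\ge\exp(\lambda_0(m\ell-7)/320)-1$$

*that consists of a sequence of $m$ cliques of at most $K$ nodes each, matchings between consecutive cliques, and $3m/2$ links, with at most three links at any node.*

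**Proof :** Let $F$ and $F_1$ be cubic $\lambda_0$-expanders on $m$ and $\ell$ nodes, and let $H=(V,E_H)$ be their Cartesian product. It has degree six.

The expander condition can be written as $|\delta(U)|/|V|\ge\lambda_0\operatorname{Var}(\mathbf 1_U)$, with the variance taken over a uniform node. Applying it within every copy of $F$ and of $F_1$ in $H$ gives

$$\frac{|\delta(U)|}{|V|}\ge\lambda_0\big(\mathbb E\operatorname{Var}_F(\mathbf 1_U)+\mathbb E\operatorname{Var}_{F_1}(\mathbf 1_U)\big)\ge\lambda_0\operatorname{Var}(\mathbf 1_U).$$

Here the subscript indicates the coordinate that varies, and the last step is the Efron–Stein inequality. So $H$ is a $\lambda_0$-expander on $m\ell$ nodes.

Apply Lemma 6 with $\Delta=6$, taking the copies of $F_1$ as blocks. The graph on the blocks is $F$. Then apply Lemma 7 with a path as $F'$, and use Theorem 4. □

We call $G_{m,\ell}$ without its links the *spine*. It has at most $mK^2$ edges. Its treewidth is less than $2K$, since the unions of two consecutive cells form a path decomposition.

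**Proof of Theorem 2(b) :** Take the largest even $m\le w/4$, and the largest even $\ell$ for which $K\le m$. Then $\ell=\Theta(\log w)$, and $G_{m,\ell}$ has at most $m^2$ nodes. Deleting one end of each link leaves a subgraph of the spine. So the treewidth is at most $3m/2+2K\le w$, and Lemma 8 gives the bound. □

## 6. Separator Theorems

To obtain small separators in every subgraph, we subdivide the edges of $G_{m,\ell}$. Only the $3m/2$ links need very long subdivisions.

**Proof of Theorem 3 :** Let $m$ be large and even. Put

$$L=3\lceil m^{1/c-1}\rceil,\qquad L_0=\lceil K^{2/c}\rceil,$$

where $K=24\cdot4^{12\ell}$ and $\ell$ is the largest even integer for which $K^2L_0\le m^{1/c-1}$. As $c$ is fixed, $\ell=\Theta(\log m)$.

Form $G$ from $G_{m,\ell}$ by inserting $L$ nodes into each link and $L_0$ nodes into each spine edge. Its number of nodes satisfies

$$\tfrac32mL\le n\le mK+mK^2L_0+\tfrac32mL,$$

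so $n=\Theta(m^{1/c})$. By Lemmas 1 and 8,

$$\operatorname{xc}(P(G))\ge2^{\Omega(m\log m)}=2^{\Omega(n^c\log n)}.$$

Let the class consist of these graphs and all their subgraphs. Consider a subgraph $G'$ of $G$ with $k\ge1$ nodes. Call an edge of $G_{m,\ell}$ *intact* if its whole subdivided path lies in $G'$. The number of intact links is at most

$$\min\{3m/2,\ k/L\}\le(3m/2)^{1-c}(k/L)^c\le\tfrac32k^c .$$

Delete an inner node of each intact link. What remains is a subdivision of a subgraph of the spine with at most $k/L_0$ edges, together with pendant paths and path components. Its treewidth is at most

$$\max\big\{1,\min\{2K,\ k/L_0\}\big\}\le\max\big\{1,(2K)^{1-c}(k/L_0)^c\big\}\le2k^c .$$

Thus $G'$ has treewidth at most $\frac72k^c$. A graph of treewidth $w$ has a separator of the required kind with at most $w+1$ nodes (Bodlaender, 1998), and $\frac72k^c+1\le5k^c$. □

### 6.1 1-Planar Graphs

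For $c=1/2$, the same graphs can be drawn with at most one crossing per edge.

**Proof of Corollary 2 :** The upper bound follows from Lemma 2, because 1-planar graphs have treewidth $O(\sqrt n)$ (Grigoriev & Bodlaender, 2007).

For the lower bound, take $c=1/2$ above, so that $L=3m$, $L_0=K^4$ and $K^6\le m$. Place the nodes of $G_{m,\ell}$ along a convex arc, cell by cell. Draw the edges as chords, with no three crossing at one point.

If a spine edge crosses another edge, the latter has an end in one of the at most two cells that the spine edge meets. All degrees are at most $2K$. So a spine edge has at most $4K^2\le L_0$ crossings, and a link has at most $3m/2+4K^2\le L$ crossings. We can therefore place the subdividing nodes so that they separate consecutive crossings on every edge.

Hence $G$ is 1-planar, and it has $\Theta(m^2)$ nodes. Further subdivision gives every sufficiently large value of $n$. □

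The crossings are necessary. In a planar graph, we can split the coalitions into connected parts, four-colour the graph obtained by contracting the parts, and merge parts of equal colour. This leaves $\chi^{\mathcal C}$ unchanged, so four coalitions suffice, as is known from planar correlation clustering (Yarkony, Ihler, & Fowlkes, 2012). The program in Lemma 2 then needs at most $4^{w+1}$ variables per bag, and has size $2^{O(\sqrt n)}$.

## 7. Related Work

The relevant literature falls into two groups: work on graph partitioning, and lower bounds for extended formulations.

Edge sum CSG has the same optimal solutions as weighted correlation clustering. Besides Voice et al. (2012), it was studied over planar and minor-free graphs by Bachrach, Kohli, Kolmogorov and Zadimoghaddam (2013). Up to complementing coordinates, $P(G)$ is the multicut polytope, whose facets were investigated by Grötschel and Wakabayashi (1990) and Chopra and Rao (1993). Programs built on tree decompositions, as in Lemma 2, are standard (Kolman & Koutecký, 2015). The idea of storing logarithmically many bits in each separator node is familiar from conditional lower bounds (Lokshtanov, Marx, & Saurabh, 2018).

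Turning to extended formulations, Fiorini, Massar, Pokutta, Tiwary and de Wolf (2015) proved exponential bounds for cut polytopes, and Rothvoss (2017) did so for matching polytopes. Both results concern complete graphs and have the form $2^{\Omega(\sqrt D)}$ in the dimension. Aboulker, Fiorini, Huynh, Macchia and Seif (2019) showed that treewidth governs the extension complexity of correlation polytopes within proper minor-closed classes. Strongly exponential lower bounds are known in the related model of monotone formulas (Pitassi & Robere, 2017).

The closest work is that of Göös, Jain and Watson (2018), and we take the form of our hard matrix from it. They compose Tseitin parity constraints with a constant-size gadget and consider the number of violated constraints minus one. Our 8-cycle is a version of the gadget of Göös and Pitassi (2018). Lemma 3 follows the conditional information method of Bar-Yossef, Jayram, Kumar and Sivakumar (2004), which Braverman and Moitra (2013) and Braun and Pokutta (2016) brought to non-negative rank. The intersecting-family count in Lemma 5 is modelled on arguments of Rothvoss (2017) and Göös et al. (2018).

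The new step is the passage from edges to arbitrary pairs of nodes. Göös et al. route pairs along edge-disjoint paths, which costs a logarithmic factor in a bounded-degree graph. We instead index the matrix by the node sets $a$ and $b$, so that the effect of flipping a path depends only on its ends. Fourier analysis then makes $\rho_T$ a combination of cuts, and no routing is needed. The saving is the gap between flows and cuts on expanders (Leighton & Rao, 1999; Linial, London, & Rabinovich, 1995).

## 8. Conclusions

Sparsity, treewidth and separators each reduce the cost of coalition structure generation. We have shown that, for exact linear programs and in the worst case, the reductions found by Voice et al. are the largest possible, up to constant factors in the exponent. The sparse case also supplies explicit 0/1 polytopes whose extension complexity is exponential in their dimension.

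Three questions remain. First, does Theorem 2(a) hold for every graph $H$ itself, with no degree bound and no replacement of nodes by cliques? Second, do linear programs of size $2^{\Omega(n)}$ remain necessary over sparse graphs when a small constant relative error is allowed? Third, does Theorem 1 extend to semidefinite programs? Our proof treats the terms of a factorisation as outcomes of a classical random variable, and so does not apply to them.

## Appendix A

**Lemma 1** *If $G'$ is a minor of $G$, then $\operatorname{xc}(P(G'))\le \operatorname{xc}(P(G))$.*

**Proof :** Deleting an edge projects away its coordinate, and deleting an isolated node does not change the polytope. The coalition structures that keep the ends of an edge $e$ together correspond to those of $G/e$. So $P(G/e)$ is a coordinate projection of the face $\xi_e=1$. □

**Lemma 2** *If $G=(N,E)$ has $n$ nodes and treewidth $w$, then $\operatorname{xc}(P(G))\le\min\{2^{|E|},\,n(w+1)^{w+1}\}$.*

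**Proof :** The polytope has at most $2^{|E|}$ vertices. Writing its points as convex combinations of the vertices gives the first bound.

For the second, take a tree decomposition of width $w$ with at most $n$ bags. Introduce a non-negative variable for each partition of each bag. Impose equations saying that the variables of each bag form a probability distribution, and that adjacent bags induce the same distribution on partitions of their intersection. For each edge $e$, choose a bag containing it, and let $\xi_e$ be the probability that its ends lie together there. This system has at most $n(w+1)^{w+1}$ inequalities, and every coalition structure gives a solution.

Conversely, take any solution. Sample a partition of the root bag, and then sample each other bag conditionally on agreement with its parent. Each new bag meets the earlier bags only inside its parent. Two partitions that agree on the intersection of their ground sets have a common extension (Voice et al., 2012, Lemma 3). We therefore obtain a random coalition structure $\mathcal C$ with the prescribed distribution on every bag. Hence $\xi=\mathbb E\,\chi^{\mathcal C}\in P(G)$. □
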